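# A Generic Parity Law for Resetting Recursive Least Squares Identification of Slowly Periodic Systems with Excess Model Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recursive least squares (RLS) identifies an input/output model of order $\hat n$ from a time-invariant system of order $n<\hat n$, the excess order does not prevent convergence to an equivalent model. We ask whether excess order remains harmless when the system varies slowly with period $K$. We consider noise-free data from stable, coprime systems with $p$ outputs and order $n\ge1$, driven by bounded, uniformly persistently exciting inputs. RLS discards old data but keeps its regularization, as in covariance resetting. For every positive-definite regularization matrix, an open and dense set of $C^2$ variations, and all large $K$, the answer depends only on the parity of $p(\hat n-n)$. If this number is even, the estimates are ultimately bounded uniformly in $K$ and the residual error is ultimately $O(1/K)$. If it is odd, the mean size of the estimates is of order $K$ and the mean residual error stays bounded away from zero, however slow the variation.

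## I. Introduction

Online identification is most useful when the system changes over time. Since the true order is rarely known, it is common to choose a generous model order. For time-invariant systems this practice is well supported. Lai and Bernstein [1] show that, given sufficiently exciting data, RLS converges to the equivalent higher-order model closest to the initial guess in the norm of the regularization term. Lee et al. [2] prove that the cancelled poles of the minimum-norm single-output model are stable.

For time-varying systems, tracking bounds such as those of [3] require a persistently exciting regressor, which excess order rules out [1]. Without this excitation, disturbances can cause parameter drift [4], and worst-case signals can cause bursting [5]. These results do not say what happens for a typical variation when the input is rich and there is no noise.

This paper asks what becomes of the limit found in [1] when the true system moves slowly around a closed loop. We show that the estimate follows a parallel transport of the set of equivalent models, so that one circuit applies a rigid motion to that set. Geometric effects of this kind are familiar in adiabatic theory [6], dissipative systems [7], and pseudoinverse control of redundant manipulators [8], and we borrow that viewpoint.

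The main contribution is to determine which motions occur for input/output models, to the extent needed to decide tracking, for *every* regularization matrix. All translations occur, even for arbitrarily small loops. When the number $p(\hat n-n)$ of excess poles is even, rotations without an axis occur as well. It follows that a generic loop is tracked if and only if $p(\hat n-n)$ is even. For instance, a first-order system can be tracked by models of orders one and three but not two.

Section II describes equivalent models and their transport. Section III studies the motions produced by loops (Theorem 1). Section IV relates these motions to RLS (Theorem 2) and proves the parity law (Theorem 3).

## II. Equivalent Input/Output Models and Their Transport

Let $p,m,n\ge1$, let $d\ge0$, and let $\hat n\triangleq n+d$. We identify the system
$$y_k=-\sum_{i=1}^nF_iy_{k-i}+\sum_{i=0}^nG_iu_{k-i},\qquad y_k\in\mathbb R^p,\quad u_k\in\mathbb R^m, \tag{1}$$
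with the polynomial matrix
$$g\triangleq\Big[\,q^nI+\sum_{i=1}^n F_iq^{n-i}\quad \sum_{i=0}^n G_iq^{n-i}\,\Big].$$
Let $\mathcal M$ be the affine space of all such $g$. A *tangent* is a difference of two elements of $\mathcal M$. Let $\mathcal M_{\rm s}\subset\mathcal M$ be the open set of asymptotically stable systems that are coprime, meaning that $\operatorname{rank}g(q)=p$ for all $q\in\mathbb C$.

A model of order $\hat n$ is $y_k=\theta\phi_k$, where
$$\theta=[\hat F_1\ \cdots\ \hat F_{\hat n}\ \ \hat G_0\ \cdots\ \hat G_{\hat n}],\qquad \phi_k\triangleq\operatorname{col}(-y_{k-1},\dots,-y_{k-\hat n},u_k,\dots,u_{k-\hat n}).$$
The reduced regressor $\psi_k$ of [1] is obtained by deleting $-y_{k-1},\dots,-y_{k-d}$ from $\phi_k$.

We identify $\theta$ with $[\sum\hat F_iq^{\hat n-i}\ \ \sum\hat G_iq^{\hat n-i}]$. Its rows lie in the space $\mathbb W$ of polynomial rows whose first $p$ entries have degree less than $\hat n$ and whose last $m$ entries have degree at most $\hat n$. A positive-definite regularization matrix $P_0^{-1}$ defines the inner product $\langle x,x'\rangle\triangleq\operatorname{tr}(xP_0^{-1}x'^{\rm T})$ and norm $\|\cdot\|$ on $\mathbb W$ and $\mathbb W^p$. The Euclidean norm is denoted $|\cdot|$.

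Let $\mathcal P_j$ be the real polynomials of degree less than $j$, and define
$$U\triangleq\mathcal P_d^{1\times p},\qquad \tilde U\triangleq\mathcal P_{d+1}^{1\times p},\qquad V_g\triangleq\{fg: f\in U\}\subset\mathbb W .$$
Following [1], $\theta$ is *equivalent* to $g$ if $y_k=\theta\phi_k$ on every trajectory of (1). Let $\mathcal E_g$ be the set of these $\theta$, and let $\theta_g\in\mathcal E_g$ consist of the coefficients of (1) padded with zeros. Lemma 1 restates the equivalence condition of [1] in polynomial form; see also [2].

**Lemma 1.** *There is a full-column-rank matrix $M_g$, polynomial in $g$, such that $\phi_k=M_g\psi_k$ on trajectories of (1). Its left kernel is $V_g$, and*
$$\mathcal E_g=\theta_g+V_g^p=\{Dg-[q^{\hat n}I\ \ 0]: D\text{ is }p\times p\text{ and monic of degree }d\}.$$

*Proof.* Applying (1) $d$ times gives $M_g$, and $\psi_k$ can take any value. Reading $q$ as the forward shift shows that $V_g$ annihilates $\phi_k$. Both $V_g$ and the left kernel of $M_g$ have dimension $pd$, so they coincide. Finally, $\theta\in\mathcal E_g$ if and only if $(\theta-\theta_g)M_g=0$. ∎

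The limit of RLS in [1] is the orthogonal projection of the initial guess onto $\mathcal E_g$. Definition 1 describes the result of projecting continually while $g$ moves. Let $N_g$ be the orthogonal projection onto $V_g^\perp$.

**Definition 1.** Let $g(t)$ be a curve in $\mathcal M$. A curve $f(t)\in\tilde U$ is **parallel** if $\dot f\in U$ and
$$\tfrac{\rm d}{{\rm d}t}(fg)=N_g(f\dot g). \tag{2}$$
A curve $\Theta(t)\in\mathcal E_{g(t)}$ is parallel if the rows of its factor $D(t)$ are parallel, that is, if $\dot\Theta\perp V_g^p$. A **loop** is a $C^2$ map $\gamma\colon\mathbb R/\mathbb Z\to\mathcal M$. Its **holonomy** $H_\gamma\colon\mathcal E_{\gamma(0)}\to\mathcal E_{\gamma(0)}$ sends $\Theta(0)$ to $\Theta(1)$.

Equation (2) is a linear differential equation for $f$, and it defines a real-analytic connection on $\mathcal M\times\tilde U$. Transport preserves the coefficient of $q^d$ and, on $U$, the inner product $h_g(f,f')\triangleq\langle fg,f'g\rangle$. Hence $H_\gamma$ is an orientation-preserving affine isometry.

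## III. Holonomy of Input/Output Models

In this section $d\ge1$. Transport around loops based at $g$ forms a connected Lie subgroup of ${\rm GL}(\tilde U)$, with Lie algebra $\mathfrak h_g$. We use three standard facts [9, Ch. II, Secs. 4, 8, 10]:

- Transport from $g$ to $g'$ conjugates $\mathfrak h_g$ onto $\mathfrak h_{g'}$.
- The curvature operators at $g$ belong to $\mathfrak h_g$.
- For an analytic connection on a simply connected base, every element of the group is produced by a loop in any prescribed neighborhood of $g$.

Piecewise smooth loops can be made smooth by reparameterization, which does not affect transport.

Each $L\in\mathfrak h_g$ maps $\tilde U$ into $U$ and is skew-adjoint on $U$. We identify $L$ with the form $h_g(Lf,f')$ on $\tilde U\times U$. Let $\mathfrak k_g$ be the set of restrictions $L|_U$. A linear map $L\colon\tilde U\to U$ is called a *translation* if $L|_U=0$. The maps $e^L=I+L$ then give all translations of $\mathcal E_g$.

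For constant $f\in\tilde U$, $f'\in U$, and tangents $X,Y$, the covariant derivative satisfies $(\nabla_Yf)g=(I-N_g)(fY)$. Differentiating $h_g(\nabla_Yf,f')=\langle fY,f'g\rangle$ along $X$ gives $h_g(\nabla_X\nabla_Yf,f')=\langle N_g(fY),f'X\rangle$. Thus $\mathfrak h_g$ contains the curvature form
$$\omega_{X,Y}(f,f')=\langle N_g(fY),f'X\rangle-\langle N_g(fX),f'Y\rangle. \tag{3}$$

Consider the following properties, none of which depends on $g$.

- **(H1)** $\mathfrak h_g$ contains every translation.
- **(H2)** If $pd$ is even, then $\mathfrak k_g$ contains a nonsingular map.
- **(H3)** If $d\ge2$, then no nonzero element of $U$ is annihilated by all of $\mathfrak k_g$.

### A. Single-Input, Single-Output Models

Let $p=m=1$. We evaluate (3) at systems with a pole-zero cancellation, where it has rank at most two. Let $r$ be a system of order $n-1$, let $\tau\in\mathbb R$, and define $g\triangleq(q-\tau)r$ and $\nu\triangleq N_gr$. Then $\nu=\sigma r$ for some $\sigma\in\tilde U$ with $\sigma(\tau)=1$. For all $f\in\tilde U$, we have $(f-f(\tau))r\in V_g$, and hence
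$$N_g(fr)=f(\tau)\nu. \tag{4}$$
Let $\mathcal K_\tau$ be the orthogonal complement, within $\mathcal P_{\hat n}^{1\times2}$, of the rows that vanish at $\tau$. Lemmas 2 and 3 treat complementary cases.

**Lemma 2.** *If $\nu\notin\mathcal K_\tau$ for some $r$ and $\tau$, then (H1)–(H3) hold.*

*Proof.* For a tangent $Y$, define $\ell(f)\triangleq\langle\nu,fY\rangle$. By (3) and (4),
$$\omega_{Y,r}(f,f')=f(\tau)\ell(f')-f'(\tau)\ell(f). \tag{5}$$
If $d=1$, every row of $\mathcal P_{\hat n}^{1\times2}$ vanishing at $\tau$ is $(q-\tau)Y$ for a tangent $Y$. Hence $\omega_{Y,r}(q-\tau,1)\ne0$ for some $Y$. This proves (H1), and the other two properties are vacuous.

Now let $d\ge2$. The rows vanishing at $\tau$ are spanned by the products $fY$ with $f\in U$, $f(\tau)=0$, and $Y\in\mathcal P_{n+1}^{1\times2}$. One of these is not orthogonal to $\nu$. Since $\nu\perp V_g$, we may subtract a multiple of $g$ from $Y$ to make it a tangent. Then $\ell$ and evaluation at $\tau$ are linearly independent on $U$. With $r$ and $Y$ fixed, this persists for $\tau$ in an open interval $\mathcal I$. There, (5) has rank two on $U$, and every $f\in\tilde U$ that it annihilates satisfies $f(\tau)=0$.

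We use the following observation twice.

(∗) *If $f_\tau$ is parallel along $\tau\mapsto(q-\tau)r$ and $f_\tau(\tau)=0$ on an interval, then $f_\tau=0$.*

Indeed, by (2) and (4), the row $f_\tau(q)(q-\tau)r(q)$ is independent of $\tau$ on that interval. It therefore has infinitely many roots.

First, suppose that $U=U_1\oplus U_2$ is an orthogonal $\mathfrak k_g$-invariant splitting, and transport it along $\mathcal I$. Skew-adjoint maps have even rank, so at each $\tau$ the map (5) annihilates $U_1$ or $U_2$. Thus $\mathcal I$ is covered by the two closed sets on which evaluation at $\tau$ annihilates $U_1$ or $U_2$, respectively. One of them contains an interval, and (∗) shows that the corresponding $U_i$ is zero. Hence $\mathfrak k_g$ has no nontrivial invariant subspace. This gives (H3), and Lemma A.1 gives (H2).

Next, if $L\in\mathfrak h_g$ and $L'$ is a translation, then $[L,L']=LL'$. So the translations in $\mathfrak h_g$ correspond to a $\mathfrak k_g$-invariant subspace of $U$, and it suffices to show that this subspace is nonzero. If it is zero, then $-\operatorname{tr}(LL')$ is an invariant inner product on $\mathfrak h_g$. For an orthonormal basis $(L_i)$, the operator $\sum L_i^2$ commutes with $\mathfrak h_g$, maps $\tilde U$ into $U$, and is negative definite on $U$ by (H3). Its kernel is thus an invariant line complementary to $U$. Since $\mathfrak h_g\tilde U\subset U$, this line is annihilated by $\mathfrak h_g$. Its transport is then annihilated by (5) throughout $\mathcal I$, which contradicts (∗). ∎

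**Lemma 3.** *If $\nu\in\mathcal K_\tau$ for all $r$ and $\tau$, then $n=1$ and (H1)–(H3) hold.*

*Proof.* *Step 1: the inner product is a tensor product.* Evaluation at $\tau$ is a bijection from $\mathcal K_\tau$ to $\mathbb R^{1\times2}$, so $\nu$ is a linear function of $\nu(\tau)=r(\tau)$. If $n\ge2$, then $[q^{n-1}\ \ 0]$ and $[q^{n-1}\ \ q-\tau]$ give the same $\nu$, which contradicts $\nu=\sigma r$ with $\sigma\neq0$. Hence $n=1$ and $r=[1\ \ b]$. Since $[\sigma\ \ b\sigma]$ is affine in $b$, the polynomial $\sigma=\sigma_\tau$ does not depend on $b$, and $\mathcal K_\tau=\sigma_\tau\mathbb R^{1\times2}$.

Let $x_0\triangleq[0\ \ 1]$, and define $(f,f')\triangleq\langle fx_0,f'x_0\rangle$ on $\tilde U$. Given constant rows $x,x'$, define $J$ by $\langle fx,f'x'\rangle=(Jf,f')$. Both $(J\sigma_\tau,\cdot)$ and $(\sigma_\tau,\cdot)\neq0$ are multiples of evaluation at $\tau$. Hence every $\sigma_\tau$ is an eigenvector of $J$, and any $d+1$ of them form a basis. Infinitely many share an eigenvalue, so $J$ is scalar. Thus $\langle fx,f'x'\rangle$ equals $(f,f')$ times an inner product of $x$ and $x'$. After rescaling $(\cdot,\cdot)$, choose $r=[1\ \ b]$ and a multiple $r'$ of $x_0$ that are orthonormal for this inner product.

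*Step 2: choice of $\tau$.* In a $(\cdot,\cdot)$-orthonormal basis of $U$, the form $((q-\tau)f,(q-\tau)f')$ has a symmetric matrix $\Lambda(\tau)=\tau^2I+\tau\Lambda_1+\Lambda_0$. We claim that its eigenvalues are distinct for some real $\tau$.

Otherwise, $\det(\eta I+\tau\Lambda_1+\Lambda_0)$ has a repeated irreducible factor $\chi(\tau,\eta)$ over $\mathbb C$. Like the determinant, $\chi$ has degree in $\eta$ equal to its total degree. At zeros of $\chi$ with $\tau$ real, the matrix $\eta I+\tau\Lambda_1+\Lambda_0$ is real symmetric and so has corank at least two. There are infinitely many such zeros, so the corank is at least two on the whole irreducible curve $\chi=0$. The polynomial $\chi(\tau,\tau^2)$ is nonconstant, and hence $\Lambda(\tau)$ has corank at least two for some complex $\tau$. However, $\Lambda(\tau)$ represents a nondegenerate bilinear form restricted to the hyperplane $(q-\tau)U_{\mathbb C}$ of $\tilde U_{\mathbb C}$, so its corank is at most one. This proves the claim.

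*Step 3: curvature.* Fix such a real $\tau$. Let $f_1,\dots,f_d$ be orthonormal eigenvectors with eigenvalues $\eta_i>0$, and let $f_0$ be monic of degree $d$ with $(f_0,U)=0$. Consider the line $g=(q-\tau)r+sr'$, $s\in\mathbb R$, and define $w_0\triangleq1$ and $w_i\triangleq(\eta_i+s^2)^{-1/2}$. For $i\ge0$ and $j\ge1$,
$$\langle f_ir',f_jg\rangle=s\delta_{ij},\qquad \langle f_ir,f_jg\rangle=\beta_{ij}\triangleq(f_i,(q-\tau)f_j).$$
Moreover, $h_g(f_i,f_j)=w_j^{-2}\delta_{ij}$ for $i,j\ge1$. It follows that each $w_if_i$ is parallel in $s$. Setting $\beta_{j0}\triangleq0$, (3) gives
$$\omega_{r,r'}(w_if_i,w_jf_j)=s\,w_iw_j\,(\beta_{ij}w_j^2-\beta_{ji}w_i^2),\qquad 0\le i<j\le d. \tag{6}$$

The functions $w_iw_j$ are linearly independent over the rational functions of $s$, because they have different sign changes around the branch points ${\rm i}\sqrt{\eta_1},\dots,{\rm i}\sqrt{\eta_d}$. Hence the nonzero functions in (6) are linearly independent over $\mathbb R$. In the parallel basis, $\mathfrak h_g$ does not depend on $s$. It therefore contains the elementary form $E_{ij}$ whenever $(\beta_{ij},\beta_{ji})\ne(0,0)$. Here $E_{0j}$ is a translation, and for $i\ge1$, $E_{ij}$ generates rotation in the $(i,j)$ plane.

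The graph of these pairs on $\{1,\dots,d\}$ is connected. Otherwise, $U=U_1\oplus U_2$ with both summands nonzero and with $U_1+(q-\tau)U_1$ orthogonal to $U_2+(q-\tau)U_2$, which would force $\dim\tilde U\ge d+2$. Hence these rotations generate $\mathfrak{so}(d)$. Finally, some $\beta_{0j}$ is nonzero since $(q-\tau)U\not\subset U$, and brackets with $E_{0j}$ give all translations. ∎

### B. Multi-Input, Multi-Output Models

Theorem 1 extends (H1) and (H2) to all dimensions.

**Theorem 1.** *Let $p,m,n,d\ge1$, let $P_0$ be positive definite, and let $\mathcal O$ be a neighborhood of $g\in\mathcal M$. Then every translation of $\mathcal E_g$ is the holonomy of a loop in $\mathcal O$ based at $g$. If $pd$ is even, there is also such a loop for which the linear part of the holonomy does not have the eigenvalue $1$.*

*Proof.* It suffices to prove (H1) and (H2) at $g^0\triangleq[q^nI\ \ 0]$, since $e^{tL}-I$ is nonsingular for nonsingular $L$ and small $t\neq0$. Let $\xi_1,\dots,\xi_p$ be the standard basis of $\mathbb R^p$, and let $x$ be the $(p+1)$th standard row of $\mathbb R^{1\times(p+m)}$.

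*Step 1: embedding scalar systems.* Fix a unit vector $\xi\in\mathbb R^p$ and define $\iota[a\ \ b]\triangleq a[\xi^{\rm T}\ \ 0]+bx$. To a scalar system $g'$ of order $n$, associate $g=(I-\xi\xi^{\rm T})g^0+\xi\,\iota(g')$. Then $V_g=Z\oplus\iota(V_{g'})$, where $Z\triangleq\{fg^0:f\in U,\ f\xi=0\}$ does not depend on $g'$. Let $\pi$ be the orthogonal projection onto $Z^\perp$. The map $\pi\iota$ is injective, so it induces an inner product for scalar models. For this inner product, Lemmas 2 and 3 give (H1)–(H3).

If $f$ is parallel along a curve of such systems, then $\frac{\rm d}{{\rm d}t}(fg)$ is orthogonal to $Z$ and so equals $\pi\iota\frac{\rm d}{{\rm d}t}((f\xi)g')$. It is also orthogonal to $\iota(V_{g'})$, so $f\xi$ is parallel along $g'$. For a loop based at $[q^n\ \ 0]$, the two transports $H$ and $H'$ therefore satisfy
$$(Hf-f)g^0=\pi\iota\big((H'(f\xi)-f\xi)[q^n\ \ 0]\big).$$
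Differentiate this identity along $H'=e^{tL'}$. Each $L'$ in the scalar holonomy algebra, with form $\omega'$, lifts to an $L\in\mathfrak h_{g^0}$ satisfying
$$h_{g^0}(Lf,f')=\omega'(f\xi,f'\xi),\qquad (Lf)\xi=L'(f\xi). \tag{7}$$

*Step 2: (H2).* The form $\varrho(a,a')\triangleq\langle N_{g^0}(ax),a'x\rangle$ is positive definite on $\mathcal P_d$, since $ax\notin V_{g^0}$ for $a\neq0$. Taking $X=\xi_ix$ and $Y=\xi_jx$ in (3) shows that
$$\Omega\otimes\varrho\in\mathfrak k_{g^0}\quad\text{for every skew-symmetric }\Omega\in\mathbb R^{p\times p}. \tag{8}$$
If $p$ is even, take $\Omega$ nonsingular. If $d$ is even, lift a form that is nonsingular on $\mathcal P_d$ for each $\xi=\xi_i$ and add the results. By (7), the sum is block diagonal and nonsingular on $U$.

*Step 3: (H1).* Identify a translation $L$ with the $p\times p$ polynomial matrix in $U^p$ whose rows are $L(q^d\xi_i^{\rm T})$. The translations in $\mathfrak h_{g^0}$ form a subspace $\mathfrak t$ that is invariant under the row-wise action of $\mathfrak k_{g^0}$. Its orthogonal complement $\mathfrak t^\perp$ is invariant as well.

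Let $\Phi\in\mathfrak t^\perp$. By (7), its inner product with a lifted translation is $\omega'(q^d,\xi^{\rm T}\Phi\xi)$, where $\omega'(q^d,\cdot)$ is an arbitrary functional. Hence $\xi^{\rm T}\Phi\xi=0$ for all $\xi$. Thus every element of $\mathfrak t^\perp$ is skew-symmetric.

Suppose that $\Phi\ne0$. If $d\ge2$, assume without loss of generality that $\Phi_{21}\neq0$. For $\xi=\xi_1$, (H3) gives $L'$ with $L'\Phi_{21}\neq0$. By (7), its lift sends $\Phi$ to a matrix with zero first row and nonzero $(2,1)$ entry, which is not skew-symmetric. If $d=1$, write $h_{g^0}(f,f')=f\Sigma f'^{\rm T}$. By (8), $\mathfrak t^\perp$ contains $\Phi\Phi^{\rm T}\Sigma^{-1}$, which has positive trace. Both cases are contradictions, so $\mathfrak t^\perp=0$. ∎

## IV. Online Identification of Slowly Periodic Systems Using Recursive Least Squares

Let $\gamma$ be a loop, let $K\ge1$ be an integer, and define $\varepsilon\triangleq1/K$. For all $k\ge-d$, let $y_k$ be given by (1) with coefficients $g_k\triangleq\gamma(k/K)$. Starting from $S_0=0$ and any $\theta_0$, define the residual error $z_k\triangleq y_k-\theta_k\phi_k$ and the updates
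$$S_{k+1}=\lambda_kS_k+\phi_k\phi_k^{\rm T},\qquad P_{k+1}=(P_0^{-1}+S_{k+1})^{-1},\qquad \theta_{k+1}=\theta_k+z_k\phi_k^{\rm T}P_{k+1}, \tag{9}$$
where $\lambda_k\in[0,1]$. The algorithm of [1] is the case $\lambda_k\equiv1$, which never discards data. We assume instead that there exist $T\ge1$ and $\alpha>0$ such that, for all $k\ge0$:

- **(A1)** $\lambda_k\cdots\lambda_{k+T-1}\le1/2$.
- **(A2)** $|\phi_k|\le\alpha$ and $\sum_{i=k}^{k+T-1}\psi_i\psi_i^{\rm T}\succeq\alpha^{-1}I$.

Assumption (A1) includes periodic covariance resetting and the projection algorithm [10], as well as exponential resetting to $P_0$ [11]. Assumption (A2) is a uniform version of the excitation condition of [1]. For loops in $\mathcal M_{\rm s}$ and large $K$, Lemma A.2 shows that it holds for all bounded, sufficiently exciting inputs, with $T$ and $\alpha$ independent of $K$.

Below, the constants $c,C>0$ and $\rho\in(0,1)$, and the meaning of "large $K$", depend only on $\gamma$, $P_0$, $T$, and $\alpha$. The constants may change from line to line.

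### A. Identification over One Period

Define $\|x\|_k^2\triangleq\operatorname{tr}(xP_k^{-1}x^{\rm T})$ and $\Psi_k\triangleq I-\phi_k\phi_k^{\rm T}P_{k+1}$. By (A1), the weights of past data in $S_k$ decay exponentially, so $\|x\|\le\|x\|_k\le C\|x\|$. For all $\bar\theta,x\in\mathbb W^p$,
$$\theta_{k+1}-\bar\theta=(\theta_k-\bar\theta)\Psi_k+(y_k-\bar\theta\phi_k)\phi_k^{\rm T}P_{k+1}, \tag{10}$$
$$\|x\Psi_k\|_{k+1}^2\le\|x\|_k^2-(1-\phi_k^{\rm T}P_{k+1}\phi_k)|x\phi_k|^2\le\|x\|_k^2-c|x\phi_k|^2. \tag{11}$$
The last step uses $1-\phi_k^{\rm T}P_{k+1}\phi_k\ge(1+\phi_k^{\rm T}P_0\phi_k)^{-1}$. Applying (1) $d$ times also gives
$$|\phi_i-M_{g_k}\psi_i|\le C\varepsilon(1+|i-k|). \tag{12}$$

Proposition 1 shows that RLS first performs the projection found in [1] and then follows parallel transport, regardless of the input.

**Proposition 1.** *Assume (A1) and (A2), and let $K$ be large. Let $k_0\ge0$, let $\theta_{k_0}$ be arbitrary, and define $\mu\triangleq1+\|\theta_{k_0}\|$. Let $\Theta$ be parallel along $\gamma$, with $\Theta(k_0/K)$ the orthogonal projection of $\theta_{k_0}$ onto $\mathcal E_{g_{k_0}}$. Then, for $k_0\le k\le k_0+K$,*
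$$\|\theta_k\|\le C\mu,\qquad \|\theta_k-\Theta(k/K)\|+|z_k|\le C\mu(\varepsilon+\rho^{k-k_0}). \tag{13}$$

*Proof.* Taking $\bar\theta=\theta_{g_k}$ in (10) and using (11) shows that $\|\theta_k-\theta_{g_k}\|_k$ increases by at most $C\varepsilon$ per step. This gives the first bound.

Next, fix $k$ and let $\bar\theta$ be the point of $\mathcal E_{g_k}$ nearest to $\theta_k$ in $\|\cdot\|_k$. Define $x\triangleq\theta_k-\bar\theta$, $\delta_k\triangleq\|x\|_k$, and $x_i\triangleq x\Psi_k\cdots\Psi_{i-1}$. For $k\le i\le k+T$, Lemma 1 and (12) give $|y_i-\bar\theta\phi_i|\le C\varepsilon\mu$ and $\operatorname{dist}(\bar\theta,\mathcal E_{g_i})\le C\varepsilon\mu$. Hence, by (10),
$$|z_k|\le C(\delta_k+\varepsilon\mu),\qquad\delta_i\le\|x_i\|_i+C\varepsilon\mu .$$
Lemma 1 and compactness of the loop give $|xM_{g_k}|\ge c\delta_k$. By (A2) and (12), for large $K$ it follows that $\sum_{i=k}^{k+T-1}|x\phi_i|^2\ge c\delta_k^2$. Since $|x\phi_i|\le C\sum_{j=k}^i|x_j\phi_j|$, (11) yields $\|x_{k+T}\|_{k+T}\le(1-c)\delta_k$. Iterating,
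$$\delta_k+|z_k|\le C\mu(\varepsilon+\rho^{k-k_0}). \tag{14}$$

It remains to bound the component of the error along $V_{g_k}^p$. Let $v(t)=f(t)\gamma(t)$, where $f(t)\in U$ is parallel and $\|v\|=1$. Write $v_k$ and $\Theta_k$ for the values at $k/K$, and define $a_k\triangleq(\theta_k-\Theta_k)P_0^{-1}v_k^{\rm T}$. Then $a_{k_0}=0$ and
$$\begin{aligned}a_{k+1}-a_k={}&(\theta_{k+1}-\theta_k)P_0^{-1}v_{k+1}^{\rm T}-(\Theta_{k+1}-\Theta_k)P_0^{-1}v_{k+1}^{\rm T}\\&+(\theta_k-\Theta_k)P_0^{-1}(v_{k+1}-v_k)^{\rm T}.\end{aligned}$$
By (9), $(\theta_{k+1}-\theta_k)P_0^{-1}=z_k\phi_k^{\rm T}-(\theta_{k+1}-\theta_k)S_{k+1}$. By (12) and (A1), $|v_{k+1}\phi_k|+|v_{k+1}S_{k+1}|\le C\varepsilon$. So the first term is at most $C\varepsilon|z_k|$ in norm. Since $\dot\Theta\perp V_\gamma^p$, the second is at most $C\varepsilon^2\mu$. Since $\dot v\perp V_\gamma$, the third is at most $C\varepsilon(\delta_k+\varepsilon\mu)$. Summing and using (14) gives $|a_k|\le C\varepsilon\mu$. Letting $v$ range over an orthonormal basis proves (13). ∎

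Combining Theorem 1 with Proposition 1 shows that a small, slow excursion of the system can leave RLS near any equivalent model. This includes models with unstable cancelled poles, in contrast with the time-invariant guarantee of [2].

**Corollary 1.** *Let $d\ge1$, let $\mathcal O$ be a neighborhood of $g\in\mathcal M_{\rm s}$, let $\theta_0$ be arbitrary, and let $\theta'\in\mathcal E_g$. There is a loop in $\mathcal O$ based at $g$ such that, under (A1) and (A2) and for large $K$, $\|\theta_K-\theta'\|\le C(1+\|\theta_0\|)/K$.*

### B. Identification over Many Periods

**Definition 2.** A loop $\gamma$ is **nondegenerate** if $\bigcap_tV_{\gamma(t)}=\{0\}$.

For such loops, Lemma 4 shows that large estimates force large residual errors, and that each period is slightly contractive.

**Lemma 4.** *Assume (A1) and (A2), let $\gamma$ be nondegenerate, and let $K$ be large. For every multiple $k_0\ge0$ of $K$ and all $\theta_{k_0},x\in\mathbb W^p$,*
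$$\sum_{k=k_0}^{k_0+K-1}|z_k|\ge c\|\theta_{k_0}\|-C, \tag{15}$$
$$\|x\Psi_{k_0}\cdots\Psi_{k_0+K-1}\|_{k_0+K}\le(1-c\varepsilon)\|x\|_{k_0}. \tag{16}$$

*Proof.* Fix finitely many $t_i\in(0,1]$ with $\bigcap_iV_{\gamma(t_i)}=\{0\}$. For some $i$, $\operatorname{dist}(\theta_{k_0},\mathcal E_{\gamma(t_i)})\ge c\|\theta_{k_0}\|-C$. At $k=k_0+\lfloor t_iK\rfloor$, (13) gives $\operatorname{dist}(\theta_k,\mathcal E_{\gamma(t_i)})\le C\varepsilon\mu$. Since $\|\theta_{j+1}-\theta_j\|\le C|z_j|$ for all $j$, (15) follows.

Next, apply (15) with $\theta_{k_0}=sx$, divide by $s$, and let $s\to\infty$. With $x_k\triangleq x\Psi_{k_0}\cdots\Psi_{k-1}$, this gives $\sum|x_k\phi_k|\ge c\|x\|$. By the Cauchy–Schwarz inequality, $\sum|x_k\phi_k|^2\ge c\varepsilon\|x\|^2$, and (11) yields (16). ∎

Theorem 2 shows that tracking is decided by whether the holonomy has a fixed point.

**Theorem 2.** *Assume (A1) and (A2), let $\gamma$ be nondegenerate, let $K$ be large, and let $\theta_0$ be arbitrary. If $H_\gamma$ has a fixed point, then*
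$$\limsup_{k\to\infty}\|\theta_k\|\le C,\qquad\limsup_{k\to\infty}|z_k|\le C/K. \tag{17}$$
*If $H_\gamma$ has no fixed point, then*
$$\begin{aligned}cK&\le\liminf_{l\to\infty}\frac1l\sum_{k=0}^{l-1}\|\theta_k\|\le\limsup_{k\to\infty}\|\theta_k\|\le CK,\\ c&\le\liminf_{l\to\infty}\frac1l\sum_{k=0}^{l-1}|z_k|\le\limsup_{k\to\infty}|z_k|\le C.\end{aligned} \tag{18}$$

*Proof.* Let $\mathcal T_j$ be the affine map $\theta_{jK}\mapsto\theta_{(j+1)K}$. By (16), for all $\bar\theta$,
$$\|\theta_{(j+1)K}-\bar\theta\|_{(j+1)K}\le(1-c\varepsilon)\|\theta_{jK}-\bar\theta\|_{jK}+C\|\mathcal T_j\bar\theta-\bar\theta\|.$$
By (13), the last term is at most $C$ if $\bar\theta=0$, and at most $C\varepsilon$ if $\bar\theta$ is a chosen fixed point of $H_\gamma$. Hence $\limsup_j\|\theta_{jK}\|$ is at most $CK$ in general, and at most $C$ if there is a fixed point. The first bound in (13) extends this to all $k$. The second, with $k_0=k-K$, gives the upper bounds on $|z_k|$.

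Now suppose that there is no fixed point. Then $\{H_\gamma\theta-\theta:\theta\in\mathcal E_{\gamma(0)}\}$ is an affine subspace of $V_{\gamma(0)}^p$ that does not contain $0$. Hence there is $w\in V_{\gamma(0)}^p$ such that $\langle H_\gamma\theta-\theta,w\rangle=1$ for all $\theta\in\mathcal E_{\gamma(0)}$. Projection onto $\mathcal E_{\gamma(0)}$ preserves $\langle\cdot,w\rangle$, so (13) gives
$$\langle\theta_{(j+1)K}-\theta_{jK},w\rangle\ge1-C\varepsilon(1+\|\theta_{jK}\|).$$
The left side telescopes, and $(\theta_{jK})_j$ is bounded. Therefore
$$\liminf_{l\to\infty}\frac1l\sum_{j=0}^{l-1}\|\theta_{jK}\|\ge cK.$$
The lower bound on the residual error now follows from (15). The lower bound on the estimates follows because, by (13), $\|\theta_{(j+1)K}\|\le C(1+\|\theta_k\|)$ for $jK\le k\le(j+1)K$. ∎

Theorem 3 is the main result. For a generic loop, it decides between (17) and (18) by counting excess poles.

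**Theorem 3.** *Let $p,m,n\ge1$, let $\hat n\ge n$, and let $P_0$ be positive definite. Among the loops in $\mathcal M_{\rm s}$, there is a $C^2$-open and dense set with the following property. For every loop in this set, all data and forgetting factors satisfying (A1) and (A2), all large $K$, and all $\theta_0$:*

1. *If $p(\hat n-n)$ is even, then (17) holds.*
2. *If $p(\hat n-n)$ is odd, then (18) holds.*

*Proof.* If $d=0$, every loop is nondegenerate and $\mathcal E_g$ is a point, so Theorem 2 applies. Let $d\ge1$. The loops in $\mathcal M$ form an affine space, in which the loops in $\mathcal M_{\rm s}$ are open. A continuous function on this space that is analytic on lines and not identically zero is nonzero on an open and dense set. We apply this fact three times.

First, $\gamma$ is nondegenerate if and only if $\det\int_0^1N_{\gamma(t)}\,{\rm d}t\ne0$. The loop $[(q-\sin2\pi t)^nI\ \ 0]$ is nondegenerate, so nondegeneracy is open and dense.

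Next, let $\Delta\in\mathbb R^{p\times pd}$ collect the nonleading coefficients of $D$, so that $H_\gamma$ reads $\Delta\mapsto\Delta R_\gamma+B_\gamma$. By (2), $R_\gamma$ and $B_\gamma$ are continuous in $\gamma$ and analytic on lines. There is a fixed point if and only if
$$\operatorname{rank}\begin{bmatrix}R_\gamma-I\\B_\gamma\end{bmatrix}=\operatorname{rank}(R_\gamma-I). \tag{19}$$
If $pd$ is even, Theorem 1 gives a loop with $\det(R_\gamma-I)\ne0$. This condition is therefore open and dense, and it implies (19).

If $pd$ is odd, every $R_\gamma$ is similar to a rotation of an odd-dimensional space and so has the eigenvalue $1$. Hence $\kappa\triangleq\max_\gamma\operatorname{rank}(R_\gamma-I)<pd$. Take a loop attaining $\kappa$. By Theorem 1, appending a second loop can change $B_\gamma$ arbitrarily while preserving $R_\gamma$. Thus the left side of (19) exceeds $\kappa$ for some loop. The nonvanishing of a corresponding minor is open and dense, and it rules out (19). Theorem 2 completes the proof. ∎

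**Example 1.** Consider $y_k=-Fy_{k-1}+Gu_{k-1}$, where $(F,G)$ traverses *any* smooth simple closed curve in the region $|F|<1$, $G>0$ once per period. Let $P_0=I$ and $\zeta\triangleq1+F^2+G^2$. Distinct points of the curve have distinct transfer functions, so the loop is nondegenerate. For $\hat n=1$, (17) holds.

For $\hat n=2$, write $D=q+a$. Then (2) becomes
$$\tfrac{\rm d}{{\rm d}t}\big(a\sqrt\zeta\big)=-\dot F/\sqrt\zeta.$$
By Green's theorem, one circuit changes $a\sqrt\zeta$ by $\pm\iint G\zeta^{-3/2}\,{\rm d}F\,{\rm d}G\neq0$, where the integral is over the enclosed region. Hence (18) holds.

For $\hat n=3$, the polynomials $f_\pm\triangleq(1\pm q)/\sqrt2$ are $h_g$-orthogonal with squared norms $\zeta\pm F$, and $\langle f_+\dot g,f_-g\rangle=\dot F/2$. The holonomy therefore rotates by the angle
$$\pm\tfrac12\oint(\zeta^2-F^2)^{-1/2}\,{\rm d}F.$$
The integrand lies in $(0,1]$ and is strictly decreasing in $G$. By Green's theorem, the angle has modulus in $(0,1]$. Hence there is a fixed point, and (17) holds. ⋄

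## V. Conclusions

For generic slow periodic variation, with noise-free and uniformly exciting data, RLS with resetting tracks the system exactly when the number of excess poles is even. With an odd number, the estimate advances along the axis of a screw motion in each period. It grows until its size offsets the slowness of the variation, and the residual error persists. No choice of the regularization matrix $P_0^{-1}$ removes this effect.

The theorems do not cover measurement noise, nonperiodic variation, or algorithms with leakage or projection onto a bounded set. They also do not cover ordinary exponential forgetting, which discards the regularization along with the data. Within their scope, they show that tracking performance need not be monotone in the model order, so a model that tracks poorly may be repaired by raising its order by one.

## Appendix

**Lemma A.1.** *Let $d$ be even, and let $\mathfrak k\subset\mathfrak{so}(d)$ be a Lie algebra with no nontrivial invariant subspace in $\mathbb R^d$. If $\mathfrak k$ contains a map $L$ of rank two, then it contains a nonsingular map.*

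*Proof.* Complexify, extend the dot product bilinearly, and write $(a\wedge b)v\triangleq(b\cdot v)a-(a\cdot v)b$. Scale $L$ so that it has eigenvectors $x,\bar x$ with eigenvalues $\pm{\rm i}$, and let $Z\triangleq\ker L$. The eigenspaces of $[L,\cdot]$ give
$$\mathfrak k_{\mathbb C}=(x\wedge A)\oplus\mathfrak k_0\oplus(\bar x\wedge\bar A),$$
where $A\subset Z$ is a subspace and $\mathfrak k_0$ commutes with $L$. The algebra $\mathfrak k_0$ preserves $\mathbb Cx$, $\mathbb C\bar x$, $A$, and $\bar A$. The sum of these four spaces is therefore invariant under $\mathfrak k_{\mathbb C}$ and under conjugation, so $A+\bar A=Z$.

For $a\in A$ and $b\in\bar A$,
$$[x\wedge a,\bar x\wedge b]=-(x\cdot\bar x)\,a\wedge b+(a\cdot b)\,\bar x\wedge x .$$
Since $\bar x\wedge x$ is a multiple of $L$, it follows that $a\wedge b\in\mathfrak k_{\mathbb C}$. Since $\dim Z$ is even and $\dim A=\dim\bar A$, the space $Z$ has a basis consisting of equally many $a_i\in A$ and $b_i\in\bar A$. Then $L+\sum a_i\wedge b_i$ is nonsingular. The determinant is thus not identically zero on $\mathfrak k_{\mathbb C}$, and hence not on $\mathfrak k$. ∎

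**Lemma A.2.** *Let $\gamma$ be a loop in $\mathcal M_{\rm s}$, fix the initial outputs, and let $u$ be bounded. Define $\bar u_i\triangleq\operatorname{col}(u_i,\dots,u_{i+pn+\hat n})$, and assume that there exist $T_0$ and $\alpha_0>0$ such that $\sum_{i=k}^{k+T_0}\bar u_i\bar u_i^{\rm T}\succeq\alpha_0I$ for all $k\ge0$. Then (A2) holds for all sufficiently large $K$, with $T$ and $\alpha$ independent of $K$.*

*Proof.* A linear system whose state matrix varies sufficiently slowly within a compact set of Schur matrices is uniformly exponentially stable [12]. This bounds $\phi_k$.

Let $T\triangleq T_0+pn+\hat n+1$. If the lower bound in (A2) fails, there is a sequence of windows, with $K\to\infty$, on which the smallest eigenvalue of $\sum\psi_i\psi_i^{\rm T}$ tends to zero. Along a subsequence, the data converge to a finite trajectory of a time-invariant coprime system of state dimension $pn$. Its input is persistently exciting of order $pn+\hat n+1$, yet its reduced regressors do not span.

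By [13, Thm. 1], for a controllable system and such an input, the windows of length $\hat n+1$ span all trajectories of that length. The reduced regressor takes every value on those trajectories, which is a contradiction. ∎
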